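# The dimension of multiplier sets for nonconvex domination cones and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many Lagrange multipliers a nonconvex domination cone forces. We consider set-valued objectives with locally closed graphs from Asplund spaces into a space of finite dimension $n+1$, and a closed domination cone $\Theta$ with a scalarization direction. We first show that the least Hausdorff dimension of the set of normalized multipliers at a properly minimal solution is the least $q$ for which the Gerstewitz functional of $\Theta$, restricted to the hyperplane orthogonal to that direction, has a positively homogeneous $q$-convex strict minorant. We then show that the least topological dimension is $q$ if $q\ge n-1$, and $0$ otherwise. Finally, for the quota rule that overrides $m$ criteria, we compute the least Hausdorff dimension at properly minimal solutions: it is $m$ for general objectives and $\min\{2m,n\}$ for strictly differentiable ones.

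**Key Words:** Nonconvex domination cones; Multiplier sets; Scalarization functionals; $q$-convex functions; Quota rules.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J52, 26B25, 28A78

# 1 Introduction

In this paper, we determine how small the multiplier set at a properly minimal solution can be when there are finitely many criteria and the domination cone need not be convex.

Bao and Tammer [1, Theorem 4.5] used the Gerstewitz functional $\varphi_{\Theta,\mathbf k}$ to prove a Fermat rule for set-valued problems with a general domination set $\Theta$. Under their hypotheses, a $\Theta$-minimal solution has a multiplier $y^*\in-N(0;\Theta)$ with $y^*(\mathbf k)=1$. Other existence theorems for multipliers are given in [14, Chapter 5], and finite unions of convex cones are treated in [13].

For a pointed closed convex cone, one multiplier is all that can be promised. Nonconvex cones can force more. If $\Theta=\{y\in\mathbb R^2\mid\max\{y_1,y_2\}\ge0\}$, then a $\Theta$-minimal solution minimizes both criteria, and every convex weight is a multiplier. We therefore ask: *how large a set of multipliers does a given cone force?*

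The answer is expressed by an integer $q(\Theta)$ that measures the concavity which strict minorants of $\varphi_{\Theta,\mathbf k}$ cannot avoid (Definition 2.4). Let the image space have dimension $n+1$. Over all properly $\Theta$-minimal solutions of all problems with Asplund domain and locally closed graph, the least dimensions of the multiplier set are as follows.

| | $q(\Theta)\le n-2$ | $q(\Theta)\ge n-1$ |
|---|---|---|
| Hausdorff dimension | $q(\Theta)$ | $q(\Theta)$ |
| Topological dimension | $0$ | $q(\Theta)$ |

No qualification condition is needed, and $\Theta$ may have empty interior. The table counts all normalized multipliers, including those outside $-N(0;\Theta)$. Remark 4.5 explains why they must be counted.

We are not aware of earlier dimension bounds of this kind. The closest work lies in three areas. Henrion [11] realized every compact subset of a Euclidean space, up to homeomorphism, as a limiting subdifferential. In our problem the space and the cone are prescribed, and they obstruct such realizations. In voting theory, Plott [16] and Saari [18] studied the dependence among gradients at undominated points of smooth problems. Finally, $q$-convex functions are studied in [3, 10, 15], and their approximation by local maxima of smooth functions goes back to Bungart [5] and Słodkowski [19]. We follow that approximation scheme with a new building block, whose upper tangent planes form a totally disconnected set.

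Section 2 fixes the setting and the tools. Section 3 relates $q$-convexity to the size of upper subdifferentials. Section 4 contains the main theorem, Section 5 applies it to quota rules, and Section 6 concludes.

# 2 Preliminaries

## 2.1 Scalarization, minimal solutions and multipliers

Let $Y$ be a Euclidean space of dimension $n+1\ge2$, identified with its dual. Throughout, $\Theta\subset Y$ is a closed cone and $\mathbf k\ne0$ is a fixed *scalarization direction* [1, Definition 2.1]. This means that $\Theta+\mathbb R_+\mathbf k\subseteq\Theta$ and that $\Theta$ contains no line parallel to $\mathbf k$. The Gerstewitz functional [8]
$$\varphi(y)=\varphi_{\Theta,\mathbf k}(y):=\inf\{t\in\mathbb R\mid y\in t\mathbf k-\Theta\}$$
takes values in $\mathbb R\cup\{+\infty\}$. It is lower semicontinuous and positively homogeneous, and
$$\varphi(0)=0,\qquad \{\varphi\le0\}=-\Theta,\qquad \varphi(y+t\mathbf k)=\varphi(y)+t;\tag{1}$$
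see [9, Theorem 2.3.1].

Put $E:=\mathbf k^\perp$ and $H_1(\mathbf k):=\{y^*\mid\langle y^*,\mathbf k\rangle=1\}$. The map $p\mapsto\hat p:=p+\mathbf k/|\mathbf k|^2$ is an isometry of $E$ onto $H_1(\mathbf k)$. We write $\mathbb B$ for the closed unit ball, $C^+$ for the positive polar of a cone $C$, and $\dim_H$ for Hausdorff dimension. The recession cone $\Theta_\infty:=\{c\mid\Theta+\mathbb R_+c\subseteq\Theta\}$ is a closed convex subcone of $\Theta$. A *$q$-cell* is a homeomorphic image of a closed $q$-dimensional ball.

A *problem* consists of an Asplund space $X$, a mapping $F:X\rightrightarrows Y$, and a point $(\bar x,\bar y)\in\operatorname{gph}F$ around which $\operatorname{gph}F$ is closed. A closed constraint set can be included by restricting $F$ to it. We set
$$D:=\operatorname{cl}\big(\mathbb R_+(F(X)-\bar y)\big).$$

**Definition 2.1. (minimal solutions).** The pair $(\bar x,\bar y)$ is

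- *properly $\Theta$-minimal* if $D\cap(-\Theta)=\{0\}$;
- *$\Theta$-minimal* if $F(X)\cap(\bar y-\Theta)=\{\bar y\}$;
- *weakly $\Theta$-minimal* if $F(X)\cap(\bar y-\operatorname{int}\Theta)=\emptyset$.

Each property implies the next. The first is the global form of Borwein's proper efficiency [4], applied to a cone that may be nonconvex.

**Definition 2.2. (multiplier sets).** The *multiplier set* of a problem is
$$\Lambda:=\{y^*\in H_1(\mathbf k)\mid-y^*\in D_M^*F^{-1}(\bar y,\bar x)(0)\}.$$
Explicitly, $y^*\in H_1(\mathbf k)$ belongs to $\Lambda$ if there are regular (Fréchet) normals $(x_j^*,-y_j^*)$ to $\operatorname{gph}F$, at points tending to $(\bar x,\bar y)$, with $\|x_j^*\|\to0$ and $y_j^*\to y^*$.

This is condition (29) of [1]. A diagonal argument shows that $\Lambda$ is closed. Every $y^*\in\Lambda$ satisfies $0\in D_N^*F(\bar x,\bar y)(y^*)$, and the two conditions agree when $\dim X<\infty$. If, moreover, $F=f$ is single-valued and Lipschitz, then [14, Theorem 1.90] gives
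$$\Lambda=\{y^*\in H_1(\mathbf k)\mid0\in\partial\langle y^*,f\rangle(\bar x)\},\tag{2}$$
where $\partial$ is the limiting subdifferential.

## 2.2 Upper subgradients and $q$-convex functions

For a continuous function $g$ on an open subset of a Euclidean space, put
$$\widehat\partial^+g(z):=\{p\mid g(z+\xi)\le g(z)+\langle p,\xi\rangle+o(|\xi|)\},\qquad K(g):=\operatorname{cl}\bigcup_z\widehat\partial^+g(z).$$
We use three standard facts; see [2, Chapter II].

- **(S1)** $p\in\widehat\partial^+g(z)$ if and only if $\theta-g$ has a strict local minimum at $z$ for some $C^1$ function $\theta$ with $\nabla\theta(z)=p$.
- **(S2)** If $g\ge g'$ near $z$ and $g(z)=g'(z)$, then $\widehat\partial^+g(z)\subseteq\widehat\partial^+g'(z)$.
- **(S3)** If $g_j\to g$ locally uniformly and all $K(g_j)$ lie in one closed set, then $K(g)$ lies in that set.

**Definition 2.3. ($q$-convex functions; cf. [15, Definition 2.1 and Theorem 2.5]).** Let $q\ge0$ be an integer. A continuous real function $g$ on a Euclidean space is *$q$-convex* if
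$$\max_W(g-\ell)=\max_{\operatorname{bd}_LW}(g-\ell)$$
for every affine subspace $L$ of dimension $q+1$, every nonempty compact $W\subset L$, and every affine function $\ell$.

The $0$-convex functions are the convex ones, and every continuous function on $E$ is $n$-convex. Slicing $W$ through a maximum point shows that $q$-convexity implies $(q+1)$-convexity.

The property is preserved by adding affine functions and by taking pointwise suprema that are continuous. It is also preserved by composition with an affine map. Indeed, such a map is either injective on $L$ or constant along some direction of $L$.

**Definition 2.4. (concavity indices).** The index $q(\Theta)$ is the least $q$ for which some positively homogeneous $q$-convex function $g:E\to\mathbb R$ satisfies
$$g(z)<\varphi(z)\quad\text{for all }z\in E\setminus\{0\}.\tag{3}$$
The index $q_0(\Theta)$ is defined in the same way with $\le$ in (3).

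Since $\varphi$ is bounded below on the unit sphere, $0\le q_0(\Theta)\le q(\Theta)\le n$. All values occur. Split $E=E_1\oplus E_2$ orthogonally and take the cone for which $\varphi(z_1+z_2)=|z_1|-|z_2|$. Then $-2|z_2|$ is a $(\dim E_2)$-convex strict minorant. Every positively homogeneous minorant has a strict maximum at $0$ along $E_2$. Both indices therefore equal $\dim E_2$.

We also need two published results.

**Lemma 2.5. (fuzzy sum rule; [14, Theorem 2.33]).** On an Asplund space, let $f_1$ be Lipschitz and $f_2$ lower semicontinuous near $w$, and let $f_1+f_2$ have a finite local minimum at $w$. For every $\varepsilon>0$ there are points $w_i$ within $\varepsilon$ of $w$ and regular subgradients $w_i^*$ of $f_i$ at $w_i$ such that $\|w_1^*+w_2^*\|\le\varepsilon$.

A symmetric matrix $A$ is an *upper Hessian* of $u$ at $x$ if, for some $p$,
$$u(x+\xi)\le u(x)+\langle p,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle+o(|\xi|^2).$$
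*Lower Hessians* are defined by the reverse inequality.

**Lemma 2.6. (theorem on sums; [6, Theorem 3.2]).** Let $u_1$ and $-u_2$ be upper semicontinuous real functions on an open subset of $\mathbb R^d$, and let $j>0$. Suppose that $u_1(x)-u_2(y)-\frac j2|x-y|^2$ has a local maximum at $(\hat x,\hat y)$. Then there are symmetric matrices $A_1\le A_2$ such that:

- $A_1$ is a limit of upper Hessians of $u_1$ at points tending to $\hat x$;
- $A_2$ is a limit of lower Hessians of $u_2$ at points $y_i\to\hat y$ with $u_2(y_i)\to u_2(\hat y)$.

# 3 Upper subdifferentials of $q$-convex functions

In this section, $E$ may be any Euclidean space of dimension $n$. We show that failure of $q$-convexity makes $K(g)$ large, and that $q$-convex functions can be approximated by functions for which this set is small. Part (i) of the first lemma is the classical argument of sliding affine functions onto a graph.

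**Lemma 3.1. (lower bounds).** Let $1\le q\le n$, and let $g:E\to\mathbb R$ be continuous and not $(q-1)$-convex.

(i) The orthogonal projection of $K(g)$ onto some $q$-dimensional subspace contains a ball of that subspace.

(ii) If $g$ is positively homogeneous and $q\ge n-1$, then $K(g)$ contains a $q$-cell.

*Proof.* There are a $q$-dimensional subspace $V$, a translate $L$ of $V$, and a compact set $W\subset L$ such that
$$c(p):=\max_W\big(g-\langle p,\cdot\rangle\big)>\max_{\operatorname{bd}_LW}\big(g-\langle p,\cdot\rangle\big)\tag{4}$$
for some $p\in V$. By continuity, (4) holds for all $p$ in a closed ball $B\subset V$.

(i) Fix $p\in B$ and maximize $g(z)-\langle p,z\rangle-j\operatorname{dist}(z,L)^2$ over $W+(\mathbb B\cap V^\perp)$. As $j\to\infty$, cluster points of the maximizers maximize $g-\langle p,\cdot\rangle$ over $W$. By (4), the maximizers are interior points for large $j$. Hence $K(g)$ meets $p+V^\perp$.

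(ii) For $q=n$ this follows from (i). Let $q=n-1$. Inequality (4) persists under small translations of $L$ and $W$. We may thus assume that $L=\tau e+V$, with $\tau>0$ and $e$ a unit normal to $V$.

For $p\in B$, the linear functional $p+c(p)e/\tau$ majorizes $g$ on $W$, and hence on $\mathbb R_+W$. By (4), equality holds at an interior point of $\mathbb R_+W$, so this functional belongs to $K(g)$. Thus $K(g)$ contains the graph of the continuous function $c/\tau$ over $B$. $\square$

Call a subset of a finite-dimensional space a *$q$-dust* if it lies in a compact totally disconnected set of Hausdorff dimension at most $q$. This class is stable under injective affine maps. It is stable under finite unions because a finite union of zero-dimensional compact sets is zero-dimensional [12, Chapter II].

For a continuous function $u$, let $T(u)$ be the set of its *upper tangents*. These are the affine functions $u(x)+\langle p,\cdot-x\rangle$, where $x$ is interior to the domain and $p\in\widehat\partial^+u(x)$. For a fixed $q\ge1$, we say that $u$ is

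- of **type (P)** if it is a continuous selection of finitely many affine functions and $\dim_HT(u)\le q$;
- of **type (D)** if it is Lipschitz and $T(u)$ is a $q$-dust.

The next lemma supplies the building blocks. In type (D), the slope in one additional variable records the point of tangency in a Cantor code.

**Lemma 3.2. (model functions).** Let $O:=\{(v,s)\in\mathbb R^q\times\mathbb R\mid|v|<2,\ |s|<2\}$. For each of the two types there is a function $b$ of that type on $O$ such that
$$0<b(v,s)+|v|^2<\tfrac12.\tag{5}$$

*Proof.* For $j\ge1$, choose a finite set $Z_j\subset2\mathbb B\subset\mathbb R^q$ such that every point of $2\mathbb B$ is within $2^{-j}$ of $Z_j$.

For type (P), take
$$b(v,s):=\tfrac14+\min_{\zeta\in Z_2}\big(|\zeta|^2-2\langle\zeta,v\rangle\big)=\tfrac14-|v|^2+\operatorname{dist}(v,Z_2)^2.$$
The upper tangents at a point are the convex combinations of the active affine functions, so only finitely many polytopes arise. Each consists of affine functions of $v$ with a common value at one point, and therefore has dimension at most $q$.

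For type (D), choose injective maps $\eta_j:Z_j\to[0,4^{-j}]$, and put
$$a_{j,\zeta}(v,s):=2\langle\zeta,v\rangle-|\zeta|^2+\eta_j(\zeta)s,\qquad c_j:=\max_{\zeta\in Z_j}a_{j,\zeta}.$$
These affine functions have uniformly bounded coefficients and satisfy $|a_{j,\zeta}|\le13$ on $O$. Suppose that $\zeta$ is active in $c_j$ at $(v,s)\in O$. Comparison with a point of $Z_j$ nearest to $v$ gives $|v-\zeta|^2\le4^{-j}+2\cdot4^{-j}$, so
$$|v-\zeta|\le2^{1-j}.\tag{6}$$

Let $\gamma_j>0$ be the least gap between values of $\eta_j$, and let $N_j:=|Z_1|\cdots|Z_j|$. Choose $\varepsilon_j>0$ decreasing so fast that the tails $\rho_j:=\sum_{i>j}\varepsilon_i$ satisfy
$$\rho_0<\tfrac1{52},\qquad\rho_j<\varepsilon_j\gamma_j,\qquad\rho_j\le N_j^{-j}\quad(j\ge1).\tag{7}$$
The function
$$b:=\tfrac14-|v|^2+\sum_j\varepsilon_jc_j$$
is Lipschitz and satisfies (5).

Fix $(v_0,s_0)\in O$ and choose an active $\zeta_j$ for every $j$. The smooth function $\frac14-|v|^2+\sum_j\varepsilon_ja_{j,\zeta_j}$ touches $b$ from below at this point. By (S2), the only possible upper tangent there is the affine function
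$$\Phi(v_0,(\zeta_j)):\ (v,s)\mapsto\tfrac14+|v_0|^2-2\langle v_0,v\rangle+\sum_j\varepsilon_ja_{j,\zeta_j}(v,s).$$
By (6), $T(b)\subseteq\Phi(S)$, where
$$S:=\Big\{(v_0,(\zeta_j))\in2\mathbb B\times\prod_jZ_j\ \Big|\ |v_0-\zeta_j|\le2^{1-j}\text{ for all }j\Big\}.$$

The set $S$ is compact. Since $v_0=\lim\zeta_j$, it embeds in $\prod_jZ_j$ and is totally disconnected. The coefficient of $s$ in $\Phi$ is $\sum_j\varepsilon_j\eta_j(\zeta_j)$. If two sequences first differ at index $j$, these coefficients differ by at least $\varepsilon_j\gamma_j-\rho_j>0$. Thus the continuous map $\Phi$ is injective on $S$, and $\Phi(S)$ is compact and totally disconnected.

Finally, fixing $\zeta_1,\dots,\zeta_j$ and fixing $v_0$ up to an error $\rho_j$ determines $\Phi$ up to $O(\rho_j)$. Hence $\Phi(S)$ is covered by $O(N_j\rho_j^{-q})$ balls of radius $O(\rho_j)$, with constants independent of $j$. By (7), their number is $O(\rho_j^{-q-1/j})$. This gives $\dim_H\Phi(S)\le q$. $\square$

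We spread the model functions by Perron's method, following the idea of [5].

**Lemma 3.3. (approximation on balls).** Let $1\le q\le d-1$, let $g:\mathbb R^d\to\mathbb R$ be $q$-convex, and let $B$ be a closed ball. For each of the types (P) and (D), $g$ is a uniform limit on $B$ of functions of that type.

*Proof.* We may assume that $B=R\mathbb B$. Fix a type, and let $\mathcal G$ consist of the functions $h$ of that type with $h<g$ on $B$. This family contains the affine strict minorants of $g$. By (S2), it is closed under finite maxima.

The function $u:=\sup\mathcal G$ is bounded and lower semicontinuous. It suffices to prove that $u=g$, since compactness and closure under finite maxima then give uniform approximation.

For $x_0\in\operatorname{bd}B$ and $\delta>0$, the affine function $g(x_0)-\delta-M(R^2-\langle x_0,\cdot\rangle)$ belongs to $\mathcal G$ when $M$ is large. Hence $u=g$ on $\operatorname{bd}B$.

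Suppose that $\mu:=\max_B(g-u)>0$. Choose $\eta>0$ with $\eta R^2<\mu/2$, and let $(x_j,y_j)$ maximize
$$g(x)+\eta|x|^2-u(y)-\tfrac j2|x-y|^2$$
over $B\times B$. The maximum is at least $\mu$, so $|x_j-y_j|\to0$. For large $j$, the point $y_j$ therefore lies in the compact set $\{g-u\ge\mu/2\}\subset\operatorname{int}B$, and $x_j$ is interior too. Fix such a $j$ and apply Lemma 2.6 to $g+\eta|\cdot|^2$ and $u$.

An upper Hessian of $g$ cannot be negative definite on a $(q+1)$-dimensional subspace, because $g$ is $q$-convex. Listing eigenvalues increasingly, we obtain
$$\lambda_{q+1}(A_2)\ge\lambda_{q+1}(A_1)\ge2\eta.$$
Consequently, at some interior point $y$ with $u(y)<g(y)$, the function $u$ has a lower Hessian with at least $d-q$ positive eigenvalues. Diagonalizing and rescaling, we find affine coordinates $(v,w)\in\mathbb R^q\times\mathbb R^{d-q}$ centered at $y$ in which
$$u\ge\ell-\tfrac12|v|^2+\tfrac12|w|^2\quad\text{near }y.$$
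Here $\ell$ is affine and $\ell(y)=u(y)$.

Take $b$ from Lemma 3.2 and put
$$W:=\{|v|^2+|w|^2\le r^2\},\qquad\beta:=\ell+r^2b(v/r,w_1/r).$$
The map $(v,w)\mapsto(v/r,w_1/r)$ is surjective. Hence $T(\beta)$ lies in an injective affine image of $T(b)$, and $\beta$ has the chosen type on $W$.

For small $r$, we have $W\subset\operatorname{int}B$ and $\beta<g$ on $W$. By (5), $\beta(y)>u(y)$, whereas on $\operatorname{bd}W$
$$\beta<\ell-|v|^2+\tfrac12r^2=\ell-\tfrac12|v|^2+\tfrac12|w|^2\le u.$$
By compactness, some $h\in\mathcal G$ exceeds $\beta$ on $\operatorname{bd}W$. Replace $h$ by $\max\{h,\beta\}$ on $W$. The resulting function equals $h$ near $\operatorname{bd}W$, and by (S2) its upper tangents lie in $T(h)\cup T(\beta)$. It belongs to $\mathcal G$ and exceeds $u$ at $y$, a contradiction. $\square$

**Theorem 3.4. (homogeneous approximation).** Let $1\le q\le n$, let $g:E\to\mathbb R$ be positively homogeneous and $q$-convex, and let $\varepsilon>0$. There are positively homogeneous Lipschitz functions $h$ satisfying
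$$g(z)<h(z)<g(z)+\varepsilon|z|\quad(z\ne0)\tag{8}$$
of the following kinds:

(i) $h$ is piecewise linear and $K(h)$ is a finite union of polytopes of dimension at most $q$;

(ii) $K(h)$ is a $q$-dust, provided that $q\le n-2$.

*Proof.* We begin with three observations about a positively homogeneous continuous function $h$.

- Every $p\in\widehat\partial^+h(z)$ satisfies $\langle p,z\rangle=h(z)$.
- If $q\le n-1$ and (8) holds, then $\widehat\partial^+h(0)=\emptyset$. Otherwise $g-\langle p,\cdot\rangle$ would have a strict maximum at $0$ for some $p$.
- If $h$ is a selection of finitely many linear functions, it is linear on each cone of a finite polyhedral fan. Then $\widehat\partial^+h(z)$ is empty or a polytope, and depends only on the relatively open cone containing $z$.

For $q\ge n-1$, these observations prove (i): interpolate $g+\frac\varepsilon2|\cdot|$ linearly on a sufficiently fine simplicial fan.

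Now let $q\le n-2$. We glue local approximations in the manner of Richberg [17]. Let $e$ run through an orthonormal basis of $E$ and its negatives, and set
$$a:=\frac1{2\sqrt n},\qquad\eta:=\frac\varepsilon2,\qquad U_e:=\{z\mid\langle e,z\rangle\ge a|z|\}.$$
The section of $U_e$ by the hyperplane $\langle e,z\rangle=1$ is a ball of dimension $n-1$. On this ball, Lemma 3.3 gives a function $u_e$ with $|u_e-g|\le\eta a/3$. We take type (P) for (i) and type (D) for (ii).

Extend $u_e+\eta$ by positive homogeneity to a function $h_e$ on $U_e$. Then
$$|h_e(z)-g(z)-\eta\langle e,z\rangle|\le\eta a|z|/3.$$
Define $h(z):=\max\{h_e(z)\mid z\in U_e\}$.

For each unit vector $z$ there is an $e'$ with $\langle e',z\rangle\ge2a$, and so $h_{e'}(z)\ge g(z)+5\eta a/3$. If instead $z\in\operatorname{bd}U_e$, then $h_e(z)\le g(z)+4\eta a/3$. Thus, near any $z\neq0$, the function $h$ is the maximum of those $h_e$ for which $z\in\operatorname{int}U_e$. It is locally Lipschitz away from $0$, and hence Lipschitz by homogeneity. The same estimates give (8).

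Let $p\in\widehat\partial^+h(z)$. By the second observation, $z\ne0$. By (S2), $p\in\widehat\partial^+h_e(z)$ for an active $e$. By the first observation, the restriction of $p-\eta e$ to the hyperplane $\langle e,\cdot\rangle=1$ belongs to $T(u_e)$.

Restriction is a linear isomorphism from $E$ onto the affine functions on that hyperplane. All upper subgradients of $h$ therefore lie in a finite union of injective affine images of the sets $T(u_e)$. This proves (ii), and together with the third observation it proves (i). $\square$

# 4 Multiplier sets of problems with set-valued objectives

To apply Section 3, we extract from a problem a homogeneous function all of whose upper subgradients give multipliers.

**Lemma 4.1. (homogeneous reduction).** Consider a problem and a closed convex cone $C\ne Y$ with $\mathbf k\in\operatorname{int}C$. Assume that $\varphi_{C,\mathbf k}\ge0$ on $D$. Then there is a positively homogeneous Lipschitz function $g:E\to\mathbb R$ such that
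$$z-g(z)\mathbf k\in\operatorname{cl}(D+C)\quad(z\in E),\qquad\hat p\in\Lambda\cap C^+\quad(p\in K(g)).\tag{9}$$

*Proof.* Translate so that $(\bar x,\bar y)=(0,0)$. The functional $\sigma:=\varphi_{C,\mathbf k}$ is sublinear and Lipschitz, and its subgradients lie in $C^+\cap H_1(\mathbf k)$ [1, Lemma 2.5]. For $v\in D$ we have
$$\sigma(v-z)\ge\sigma(v)-\sigma(z)\ge-\sigma(z).\tag{10}$$
Thus $\gamma(z):=\sup_{v\in D}(-\sigma(v-z))$ is finite and positively homogeneous, with $\gamma(0)=0$. Since $z+\sigma(v-z)\mathbf k\in v+C$, every function $g\le\gamma$ has the first property in (9).

Let $G$ be the intersection of $\operatorname{gph}F$ with a closed ball about the origin, small enough that $G$ is closed. Define
$$g_j(z):=\sup_{(x,v)\in j^2G}\big\{-\sigma(v-z)-\|(x,v)\|/j\big\}.$$
These functions have a common Lipschitz constant and satisfy $g_j\le\gamma$ and $g_j(0)=0$. Along a subsequence, they converge locally uniformly to some $g_\infty\le\gamma$.

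Let $p\in\widehat\partial^+g_\infty(z_0)$. By (S1), choose a $C^1$ function $\theta$ with $\nabla\theta(z_0)=p$ such that $z_0$ is the only minimizer of $\theta-g_\infty$ on a closed ball $U$ centered at $z_0$. The function
$$\Psi_j(z,x,v):=\theta(z)+\sigma(v-z)+\|(x,v)\|/j$$
has infimum $\min_U(\theta-g_j)$ over $U\times j^2G$. Ekeland's principle gives a point $w_j=(z_j,x_j,v_j)$ whose value is within $1/j$ of this infimum and which minimizes $\Psi_j+\|\cdot-w_j\|/j$ over that set.

Uniform convergence on $U$ gives $z_j\to z_0$. By (10), $\|(x_j,v_j)\|=O(j)$, so $j^{-2}(x_j,v_j)\to0$. For large $j$, the constraint set therefore coincides near $w_j$ with $E\times j^2\operatorname{gph}F$.

Apply Lemma 2.5, with $\varepsilon=1/j$, to $\Psi_j+\|\cdot-w_j\|/j$ and the indicator of the constraint set. The first function is the sum of a $C^1$ function and continuous convex functions, so its regular subgradients are given by convex calculus. We obtain $y_j^*\in C^+\cap H_1(\mathbf k)$ and regular normals $(x_j^*,v_j^*)$ to $\operatorname{gph}F$, at points tending to the origin, such that
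$$P_Ey_j^*\to p,\qquad\|x_j^*\|\to0,\qquad y_j^*+v_j^*\to0.$$
Here $P_E$ is the orthogonal projection onto $E$. It follows that $y_j^*\to\hat p$ and $\hat p\in\Lambda\cap C^+$.

Finally, put $g(z):=\sup_{\lambda>0}g_\infty(\lambda z)/\lambda$. This function is Lipschitz, positively homogeneous, and at most $\gamma$. Enumerating the rational values of $\lambda$ exhibits it as a locally uniform limit of finite maxima of rescalings of $g_\infty$. Rescaling does not change the set of all upper subgradients. Since $\Lambda\cap C^+$ is closed, (S2) and (S3) give the second property in (9). $\square$

**Theorem 4.2. (the least size of multiplier sets).** Let $\dim Y=n+1$, let $\Theta$ be a closed cone with scalarization direction $\mathbf k$, and put $q:=q(\Theta)$.

(i) At every properly $\Theta$-minimal solution, $\Lambda$ is nonempty, and its orthogonal projection onto some $q$-dimensional subspace contains a ball of that subspace. In particular, $\Lambda$ has positive $q$-dimensional Hausdorff measure. If $q\ge n-1$, then $\Lambda$ contains a $q$-cell.

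(ii) There is a piecewise linear map $f:E\to Y$ for which $(0,0)$ is properly $\Theta$-minimal, $\Lambda$ is a finite union of polytopes, and $\dim_H\Lambda=q$.

(iii) If $q\le n-2$, there is a Lipschitz map $f:E\to Y$ for which $(0,0)$ is properly $\Theta$-minimal, $\Lambda$ is compact and totally disconnected, and $\dim_H\Lambda=q$.

Consequently, over properly $\Theta$-minimal solutions, the least Hausdorff dimension of $\Lambda$ is $q$. The least topological dimension is $q$ if $q\ge n-1$, and $0$ otherwise.

*Proof.* (i) Since $-\mathbf k\notin D$, we have $\kappa:=\operatorname{dist}(-\mathbf k,D)\in(0,|\mathbf k|]$ and
$$|v+t\mathbf k|\ge\kappa t\quad(v\in D,\ t\ge0).$$
Hence the cone $D_1:=D+\mathbb R_+\mathbf k$ is closed. By (1), $\varphi>0$ on $D_1\setminus\{0\}$. Compactness gives $\delta\in(0,1]$ such that $\operatorname{dist}(w,-\Theta)\ge\delta|w|$ on $D_1$.

Put $C:=\mathbb R_+(\mathbf k+\frac12\kappa\delta\,\mathbb B)$. For every $y\in D+C$ there is $w\in D_1$ with $|y-w|\le\delta|w|/2$. Therefore
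$$\operatorname{dist}(y,-\Theta)\ge\delta|w|/2\ge\delta|y|/3,$$
and so
$$\operatorname{cl}(D+C)\cap(-\Theta)=\{0\}.\tag{11}$$
In particular, $-\mathbf k\notin D+C$, which implies $\varphi_{C,\mathbf k}\ge0$ on $D$.

Take $g$ from Lemma 4.1. By Rademacher's theorem, $K(g)\neq\emptyset$, so $\Lambda\ne\emptyset$. By (1), (9) and (11), $g$ satisfies (3). If $q\ge1$, then $g$ is not $(q-1)$-convex, by the definition of $q(\Theta)$. Lemma 3.1 and (9) now prove (i).

(ii) and (iii). Choose a positively homogeneous $q$-convex function $g$ satisfying (3). By lower semicontinuity, there is $\varepsilon>0$ such that $g+\varepsilon|\cdot|\le\varphi$ on $E$. If $q=0$, let $h$ be a linear minorant of the sublinear function $g$. Otherwise take $h$ from the appropriate part of Theorem 3.4. In every case, $h<\varphi$ on $E\setminus\{0\}$.

Set $f(z):=z-h(z)\mathbf k$. Its range is a closed cone, and $\varphi(f(z))=\varphi(z)-h(z)>0$ for $z\ne0$. Thus $(0,0)$ is properly $\Theta$-minimal.

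Since $\langle\hat p,f\rangle=\langle p,\cdot\rangle-h$, formula (2) shows that $\hat p\in\Lambda$ exactly when $p\in-\partial(-h)(0)$. By homogeneity, this last set is $K(h)$. Hence $\Lambda$ is isometric to $K(h)$. It has the asserted form, and its Hausdorff dimension is at least $q$ by (i). $\square$

**Corollary 4.3. (when one multiplier is possible).** The following are equivalent:

(a) some properly $\Theta$-minimal solution has exactly one multiplier;

(b) some properly $\Theta$-minimal solution has a multiplier set of zero one-dimensional Hausdorff measure;

(c) some linear functional is positive on $\Theta\setminus\{0\}$.

If (c) fails and $\dim Y\le3$, then the multiplier set of every properly $\Theta$-minimal solution contains an arc.

*Proof.* By Theorem 4.2, each of (a) and (b) is equivalent to $q(\Theta)=0$. This holds exactly when some $p\in E$ satisfies $\langle p,\cdot\rangle<\varphi$ on $E\setminus\{0\}$. By (1), that inequality says that $\hat p$ is positive on $\Theta\setminus\{0\}$. Any functional in (c) can be normalized to lie in $H_1(\mathbf k)$, since $\mathbf k\in\Theta$. If (c) fails and $n\le2$, then $q(\Theta)\ge1\ge n-1$, and Theorem 4.2(i) applies. $\square$

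A lower bound also holds without properness when $\mathbf k$ is an interior recession direction.

**Theorem 4.4. (weakly minimal solutions).** Assume that $\mathbf k\in\operatorname{int}\Theta_\infty$. At every weakly $\Theta$-minimal solution, the conclusions of Theorem 4.2(i) hold for $\Lambda\cap(\Theta_\infty)^+$ with $q=q_0(\Theta)$.

*Proof.* Put $C:=\Theta_\infty$. From $\Theta+C\subseteq\Theta$ we get
$$\varphi(y+y')\le\varphi(y)+\varphi_{C,\mathbf k}(y').$$
Thus $\varphi$ is finite and Lipschitz, $\varphi\le\varphi_{C,\mathbf k}$, and $\varphi(y+c)\ge\varphi(y)$ for $c\in C$.

The open set $\{\varphi<0\}$ lies in $-\operatorname{int}\Theta$. Weak minimality therefore gives $\varphi\ge0$ on $F(X)-\bar y$, and hence on $\operatorname{cl}(D+C)$. Lemma 4.1 applies, and its function $g$ satisfies $g\le\varphi$ on $E$. We conclude by Lemma 3.1 as before. $\square$

**Remark 4.5. (on the hypotheses).**

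(a) The restriction $y^*\in-N(0;\Theta)$ of [1] cannot be added to the lower bounds. Take $\Theta=\{y\in\mathbb R^{n+1}\mid\max_iy_i\ge0\}$ and $\mathbf k=(1,\dots,1)$. Both indices equal $n$ by Theorem 5.1 below, while $-N(0;\Theta)\cap H_1(\mathbf k)$ consists of the $n+1$ coordinate vectors.

(b) Under the hypothesis of Theorem 4.4, the least value of $\dim_H\Lambda$ over minimal solutions, or over weakly minimal ones, lies between $q_0(\Theta)$ and $q(\Theta)$. The indices can differ: for a half-space they are $0$ and $n$.

(c) Such a difference is exceptional in the following sense. Let $\Theta^\varepsilon$ be the cone whose functional on $E$ is $\varphi+\varepsilon|\cdot|$. For $\varepsilon<\varepsilon'$,
$$q(\Theta^{\varepsilon'})\le q_0(\Theta^\varepsilon)\le q(\Theta^\varepsilon).$$
The two indices of $\Theta^\varepsilon$ therefore differ for at most $n$ real values of $\varepsilon$.

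# 5 Application to quota rules

Let $Y=\mathbb R^{n+1}$, $\mathbf k=(1,\dots,1)$ and $0\le m\le n$. Consider the cone
$$\Theta_m:=\{y\mid y\text{ has at most }m\text{ negative coordinates}\}.$$
The case $m=0$ is the Pareto order. If the coordinates are the losses of $n+1$ voters, the weakly $\Theta_m$-minimal solutions form the core of a quota rule: no alternative is strictly better for $n+1-m$ voters.

Write $y_{[1]}\ge\dots\ge y_{[n+1]}$ for the ordered coordinates. Then $\varphi(y)=y_{[m+1]}$. For an index set $I$, let $\mathbf 1_I$ be its indicator vector and $\Delta_I$ the corresponding face of the standard simplex $\Delta$.

**Theorem 5.1. (indices of quota cones).** We have $q_0(\Theta_m)=q(\Theta_m)=m$.

*Proof.* We first show that $q_0(\Theta_m)\ge m$, assuming $m\ge1$. Let $g\le\varphi$ be positively homogeneous and $q$-convex on $E$. Extend it by $g(z+t\mathbf k):=g(z)+t$, and put
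$$\tilde g(y):=\sup\{g(y-c)\mid c\in\mathbb R^{n+1}_+\}.$$
Since $\varphi$ is nondecreasing, $g\le\tilde g\le\varphi$. The function $\tilde g$ is nondecreasing and satisfies $\tilde g(y+t\mathbf k)=\tilde g(y)+t$, so it is Lipschitz. It is also positively homogeneous. As a continuous supremum of $q$-convex functions, it is $q$-convex.

Because $\tilde g(\mathbf k)=1$, there is an inclusion-minimal set $I$ with $\tilde g(\mathbf 1_I)>0$. From $\tilde g\le\varphi$ we get $|I|\ge m+1$. By minimality and monotonicity, $\tilde g\le0$ on the relative boundary of $\Delta_I$, while $\tilde g>0$ at its barycenter. Thus $\tilde g$ is not $(|I|-2)$-convex, and $q\ge|I|-1\ge m$.

We next show that $q(\Theta_m)\le m$, assuming $m<n$. Fix $0<\varepsilon<1/(m+1)$ and define
$$\Gamma(y):=y_{[m+1]}-\varepsilon\big(y_{[1]}+\dots+y_{[m+1]}\big).$$
The sum in parentheses is positive on $E\setminus\{0\}$, so $\Gamma|_E$ satisfies (3). We consider two cases.

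Case 1: $y_{[m+1]}>y_{[m+2]}$. Let $I$ index the $m+1$ largest coordinates. Near $y$, the function $\Gamma$ is the minimum of the coordinates in $I$ minus $\varepsilon$ times their sum. Hence $\widehat\partial^+\Gamma(y)\subseteq\Delta_I-\varepsilon\mathbf 1_I$.

Case 2: $y_{[m+1]}=y_{[m+2]}$. Let $J:=\{i\mid y_i=y_{[m+1]}\}$, and suppose that $p\in\widehat\partial^+\Gamma(y)$. Lowering one coordinate in $J$ leaves $\Gamma$ unchanged, so $p_i\le0$ for all $i\in J$. Raising all coordinates in $J$ by a small $t>0$ increases $\Gamma$ by at least $(1-\varepsilon(m+1))t$, so $\sum_{i\in J}p_i>0$. This contradiction shows that $\widehat\partial^+\Gamma(y)=\emptyset$.

Thus $K(\Gamma)$ lies in a finite union of $m$-dimensional simplices. By Lemma 3.1(i), applied in $Y$, the function $\Gamma$ is $m$-convex. So is its restriction to $E$. $\square$

**Theorem 5.2. (multipliers for quota rules).**

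(i) At every weakly $\Theta_m$-minimal solution, $\Lambda\cap\Delta$ has positive $m$-dimensional Hausdorff measure.

(ii) Some piecewise linear problem has a properly $\Theta_m$-minimal solution with $\dim_H\Lambda=m$. If $m\le n-2$, some Lipschitz problem has such a solution for which $\Lambda$ is also totally disconnected.

(iii) Among single-valued objectives that are strictly differentiable at a properly $\Theta_m$-minimal solution, the least dimension of $\Lambda$ is $\min\{2m,n\}$.

*Proof.* Since $\mathbb R^{n+1}_+\subseteq(\Theta_m)_\infty$, parts (i) and (ii) follow from Theorems 4.2, 4.4 and 5.1.

For (iii), let $R$ be the range of $\nabla f(\bar x)$. Then $R\subseteq D$, $\mathbf k\notin R$, and $\Lambda=R^\perp\cap H_1(\mathbf k)$. Hence $\dim\Lambda=n-\dim R$.

Suppose that $R\ne\{0\}$. Some nonzero $y\in R$ has at least $\dim R-1$ zero coordinates. Neither $y$ nor $-y$ belongs to $-\Theta_m$, so $y$ has at least $m+1$ coordinates of each sign. It follows that $\dim R\le n-2m$. In all cases, $\dim\Lambda\ge\min\{2m,n\}$.

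If $2m\ge n$, a constant objective attains the bound. Otherwise we use the moment curve, as for neighborly polytopes [7]. Let $f$ be the inclusion into $Y$ of
$$R:=\Big\{y\ \Big|\ \sum_iy_iP(i)=0\text{ for all polynomials }P\text{ of degree at most }2m\Big\},$$
a subspace of dimension $n-2m$. Suppose that the set $I$ of indices of the positive coordinates of some $y\in R$ has at most $m$ elements. Taking $P(t)=\prod_{i\in I}(t-i)^2$ shows that $y$ vanishes outside $I$. Taking $P=1$ then gives $y=0$. Thus $(0,0)$ is properly $\Theta_m$-minimal and $\dim\Lambda=2m$. $\square$

**Remark 5.3.** For simple majority among five voters, $n=4$ and $m=2$. The multiplier set of every core point has Hausdorff dimension at least two. At a properly minimal solution of a smooth problem, it is four-dimensional. At a properly minimal solution of a Lipschitz problem, it can have Hausdorff dimension two and contain no arc.

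# 6 Conclusions

For a closed cone with a scalarization direction in a finite-dimensional space, we have determined the least Hausdorff and topological dimensions of the multiplier set at properly minimal solutions. Both are read off from the $q$-convex minorants of the Gerstewitz functional.

For minimal and weakly minimal solutions, our results determine the least Hausdorff dimension when $\mathbf k\in\operatorname{int}\Theta_\infty$ and $q_0(\Theta)=q(\Theta)$, which includes all quota rules. When these indices differ, we have obtained only bounds. Infinite-dimensional image spaces have not been treated.

# References

[1] Bao TQ, Tammer C. Subdifferentials and SNC property of scalarization functionals with uniform level sets and applications. Manuscript dated January 27, 2019.

[2] Bardi M, Capuzzo-Dolcetta I. Optimal control and viscosity solutions of Hamilton–Jacobi–Bellman equations. Boston: Birkhäuser; 1997.

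[3] Blanc P, Rossi JD. Games for eigenvalues of the Hessian and concave/convex envelopes. arXiv:1801.03383.

[4] Borwein JM. The geometry of Pareto efficiency over cones. *Math. Operationsforsch. Statist. Ser. Optim.* 11 (1980) 235–248.

[5] Bungart L. Piecewise smooth approximations to $q$-plurisubharmonic functions. *Pacific J. Math.* 142 (1990) 227–244.

[6] Crandall MG, Ishii H, Lions P-L. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992) 1–67.

[7] Gale D. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7 (1963) 225–232.

[8] Gerth C, Weidner P. Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.* 67 (1990) 297–320.

[9] Göpfert A, Riahi H, Tammer C, Zălinescu C. Variational methods in partially ordered spaces. New York: Springer; 2003.

[10] Harvey FR, Lawson HB. Dirichlet duality and the nonlinear Dirichlet problem. *Comm. Pure Appl. Math.* 62 (2009) 396–443.

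[11] Henrion R. Topological characterization of the approximate subdifferential in the finite-dimensional case. *Math. Methods Oper. Res.* 41 (1995) 161–173.

[12] Hurewicz W, Wallman H. Dimension theory. Princeton: Princeton University Press; 1941.

[13] Huang NJ, Rubinov AM, Yang XQ. Vector optimization problems with nonconvex preferences. *J. Global Optim.* 40 (2008) 765–777.

[14] Mordukhovich BS. Variational analysis and generalized differentiation. I, II. Berlin: Springer; 2006.

[15] Pawlaschyk T. On rigid $q$-plurisubharmonic functions and $q$-pseudoconvex tube domains in $\mathbb C^n$. arXiv:2510.05009.

[16] Plott CR. A notion of equilibrium and its possibility under majority rule. *Amer. Econ. Rev.* 57 (1967) 787–806.

[17] Richberg R. Stetige streng pseudokonvexe Funktionen. *Math. Ann.* 175 (1968) 257–286.

[18] Saari DG. The generic existence of a core for $q$-rules. *Econom. Theory* 9 (1997) 219–260.

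[19] Słodkowski Z. Pseudoconvex classes of functions. II. Affine pseudoconvex classes on $\mathbb R^N$. *Pacific J. Math.* 141 (1990) 125–163.
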